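# The Exponential Complexity of the y-check Problem in Strip Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study problem y-check, in which $n$ rectangles with prescribed $x$-coordinates have to be packed in a strip of width $W$ and given height. Côté, Dell'Amico and Iori use it as the slave of a Benders' decomposition for strip packing and prove it strongly NP-complete. We sharpen this classification into matching bounds on the running time, for heights encoded in binary. Under the Exponential Time Hypothesis (ETH), y-check cannot be solved in time $2^{o(n\log\log n)}$, even if $W\le\log n$. Under the same hypothesis, it requires time $W^{\Omega(n)}$ for every fixed $W\ge4$. We also give a deterministic algorithm running in time $\min\{W,\log n\}^{O(n)}$. Thus, under ETH and up to factors polynomial in the input length, the complexity of y-check is $2^{\Theta(n\log\log n)}$.

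**Keywords:** Strip packing problem, dynamic storage allocation, exact algorithm, Exponential Time Hypothesis.

## 1 Introduction

The *Strip Packing Problem* (SPP) asks for a packing of minimum height of $n$ rectangular items, of integer widths $w_j$ and heights $h_j$, in a strip of width $W$. The exact method of Côté et al. (2013) separates the two coordinates. A master problem chooses the $x$-coordinates, requiring only that the *load* of each unit-width column, that is, the total height of the items covering it, be at most $z$. The slave is then the following problem.

**Definition 1** y-check: *Given the items and integer $x$-coordinates for which the largest column load is $z$, decide whether there are values $0\le y_j\le z-h_j$ such that the intervals $(y_j,y_j+h_j)$ of any two items sharing a column are disjoint.*

The same problem is known as *dynamic storage allocation* in memory management, and as *spectrum assignment on a path* in optical networks.

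Theorem 1 of Côté et al. (2013) states that y-check is strongly NP-complete. This leaves open how much enumeration the slave really needs. Trying all orders of the items takes time $2^{O(n\log n)}$, whereas the reduction from PARTITION only excludes time $2^{o(n)}$ under ETH. To our knowledge these were the best bounds in terms of $n$. We show that neither is tight.

### 1.1 Main Contributions of this Paper

With heights in binary, and omitting factors polynomial in the input length, our results are as follows:

- under ETH, y-check requires time $2^{\Omega(n\log\log n)}$, even if $W\le\log n$, and so has no single-exponential algorithm (Theorem 1(b));
- under ETH, it requires time $W^{\Omega(n)}$ for every fixed $W\ge4$, with an absolute constant in the exponent (Theorem 1(a));
- unconditionally, it can be solved in time $\min\{W,\log n\}^{O(n)}$, so both lower bounds are optimal up to the constant in the exponent (Theorem 2).

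## 2 Preliminaries

### 2.1 Notation

Logarithms are binary, and $O^*$ hides factors polynomial in the input length. A column is *full* if its load is $z$. The *range* of a packed item $j$ is $[y_j,y_j+h_j]$. A *chain* in a packing is a sequence of items, each sharing a column with the next and lying below it.

To *push down* a packing means to lower all items as far as possible while keeping their order in every column. The resulting height is the largest total height of a chain. This operation can also be applied after changing the item heights.

We use ETH in the following equivalent form (Impagliazzo et al. 2001): for some $\varepsilon>0$, 3-SAT with $M$ clauses cannot be solved in time $O^*(2^{\varepsilon M})$.

### 2.2 Prior Work

Stockmeyer proved dynamic storage allocation NP-complete for heights in $\{1,2\}$; see Garey and Johnson (1979, problem SR2) and, for the proof, Buchsbaum et al. (2006). Talebi et al. (2014) showed that the problem is polynomial for three columns and NP-hard for four.

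Henning et al. (2020) proved that scheduling parallel tasks on four machines is strongly NP-complete. In their reduction each task can be given consecutive machines in advance, so strong NP-completeness of y-check for $W=4$ is implicit in their work.

Jansen et al. (2016) excluded time $2^{o(n)}$ under ETH for many packing and scheduling problems, and gave a dynamic programming framework reaching $2^{O(n)}$ for many of them. Our Lemma 5 is a dynamic program of this kind. Superexponential lower bounds are known for channel assignment (Socała 2016) and multicoloring (Bonamy et al. 2019). Those problems are posed on arbitrary graphs, whereas the conflicts of y-check form an interval graph.

The idea of encoding $\log k$ Boolean variables by one choice among $k$ appears in Traxler (2008) and in much later work. Forcing a packing through the digits of the item sizes is also standard; see, e.g., Henning et al. (2020). The classical tools behind our algorithm are credited in Section 4.

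## 3 Complexity of the Slave Problem

We first treat four columns. We then introduce an arithmetic problem, reduce it to y-check, and show that it encodes 3-SAT with few items.

### 3.1 Strips of Width Four

We need the known NP-hardness for $W=4$ with an explicit count of the items, so we include a short reduction. PARTITION asks whether $\bar n$ positive integers $a_j$ of sum $2B$ have a subset of sum $B$.

**Lemma 1** *PARTITION reduces in polynomial time to y-check with $W=4$ and $\bar n+8$ items.*

**Proof** Let $z=6B+3$. Put items of heights $2a_j$ in column 0, and add the following items, so that all columns are full.

| item | $C$ | $V$ | $D$ | $M$ | $E$ | $Q$ | $U$ | $A$ |
|---|---|---|---|---|---|---|---|---|
| columns | 2,3 | 2 | 0,1,2 | 1,2 | 1,2,3 | 3 | 1 | 0,1 |
| height | $2B+1$ | $2B+1$ | 1 | $2B-1$ | 1 | $4B+1$ | $2B$ | $2B+2$ |

The orders $UADME$, $CVDME$ and $CQE$ in columns 1, 2 and 3 leave two gaps of height $2B$ in column 0. Hence a partition gives a packing.

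Conversely, in any packing $V,D,M$ fill the range of $Q$, and $A,U$ fill the union of the ranges of $C$ and $V$. Since $A$ is taller than each of $C$ and $V$, these two items are adjacent. After a reflection, $V$ is directly above $C$. It is followed by $D,M$ in some order, and $E$ is at the top or at the bottom.

The items of even heights $2a_j$ fill the ranges of $U,M,E$. So the two ranges of odd length, those of $M$ and $E$, are separated neither by $A$ nor by $D$. This forces the order $CVDME$, and the two gaps give a partition. □

### 3.2 From Balanced Lanes to y-check

**Definition 2** LANES: *We are given $k\ge2$ lanes, $r$ stages, and integer tolerances $\delta_1,\dots,\delta_r\ge0$ with $\delta_r=0$. We are also given $\nu$ slots, each having a lane, a stage and a class. Each class $c$ has a finite menu $V_c\subset\mathbb Z$. Decide whether each slot can be given a value from the menu of its class so that*

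$$|S_{t,i}-S_{t,i+1}|\le\delta_t\qquad(1\le t\le r,\ 1\le i<k),\tag{1}$$

*where $S_{t,i}$ is the total value of the slots of lane $i$ in stages $1,\dots,t$.*

A value may be used any number of times. We number the classes from 1 to at most $\nu$, and write $\tau=\sum_c|V_c|$.

Our construction is a brick wall in which the lanes are parallel zigzag chains. In each stage, all lanes cross the same two columns, so an item in these columns can join any lane. We first describe the wall with *nominal* heights, which will later be scaled and perturbed.

**The wall.** There are $m=8kr$ horizontal *courses*, and the columns are numbered $-3,\dots,8k+1$. The slots of stage $t$ and lane $i$ are *attached* to course

$$s(t,i)=8k(t-1)+4(k-i)+1.$$

A slot of class $c$ has *weight* $(\nu+1)^c$. Let $G$ be one plus the total weight of the slots, and put

$$H_s=(2^{2s-1}+2^{2s})G,\qquad Y_s=H_1+\dots+H_s,\qquad p^*=4k+1.$$

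The strip has nominal height $Y_m$, and the *band* of course $s$ is $[Y_{s-1},Y_s]$. There are four kinds of items.

1. For $1\le s\le m$ and $0\le p\le8k$ with $p\equiv s\pmod 2$, *brick* $(s,p)$ covers columns $p,p+1$. Its height is $H_s$, reduced when $p=p^*$ by the total weight of the slots attached to course $s$.
2. For each slot there is a *token* of the same class. It covers columns $p^*,p^*+1$, and its height is the weight of the slot.
3. For $1\le g\le2m$, *link* $g$ has height $2^gG$. Its last column is $0$ if $g\equiv1,2\pmod4$, and $-1$ otherwise. Links $1$ and $2m$ start in column $-3$. Any other link starts in column $-1$ if $g\equiv2,3\pmod4$, and in column $-2$ otherwise.
4. For even $g$ with $2\le g\le2m-2$, a *clamp* has height $(2^g+2^{g+1})G$. It covers columns $-3,-2$ if $g\equiv2\pmod4$, and only column $-3$ otherwise.

All columns but the last are full. In a *standard packing*:

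- the links are stacked in increasing order, and clamp $g$ has the joint range of links $g,g+1$;
- every brick lies in the band of its course;
- each band contains as many tokens of each class as there are slots of that class attached to its course.

**Lemma 2** *With nominal heights, every packing of the wall within height $Y_m$ is standard, up to reflection.*

The proof is in Appendix 6.1.

**Lemma 3** *From an instance of LANES one can generate, in time $O^*(2^{\nu+\tau})$, at most $2^{\nu+\tau}$ instances of y-check, such that the given instance is feasible if and only if one of them is. Each has polynomial encoding length, width $8k+6$, and between $r$ and $\nu+32k(k+1)r$ items.*

**Proof** We enumerate how often each value of each menu is used, subject to each class receiving as many values as it has slots. There are at most $2^{\nu+\tau}$ possibilities. Fix one, and give these values to the tokens of the respective classes. Let $k\sigma$ be the sum of the values and $A$ the sum of their absolute values. Since $\delta_r=0$, we may discard this possibility unless $\sigma$ is an integer.

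*Lanes and rungs.* Let $\zeta(s)$ be the distance from $s$ to the nearest multiple of $8k$, and let $p_i(s)=4i+\zeta(s)$. The bricks $(s,p_i(s))$, $1\le s\le m$, form *lane* $i$. Two lane bricks in consecutive courses share a column exactly when they belong to the same lane. Moreover, $p_i(s(t,i))=p^*$.

The *rungs* of stage $t$ are the bricks $(s,p_i(s)+2)$ with $1\le i<k$ and $s=8k(t-1)+4k\pm1$. No two rungs lie in consecutive courses. Each rung shares a column with exactly one lane brick in the course below and exactly one in the course above:

- for the sign $-$, these belong to lanes $i+1$ and $i$, respectively;
- for the sign $+$, they belong to lanes $i$ and $i+1$, respectively.

We say that the rung *leads* from the first lane to the second. Links, clamps, and bricks that are neither lane bricks nor rungs are called *loose*.

*Heights.* The *correction* of an item is its value for a token, $0$ for a lane brick, $-\delta_t$ for a rung of stage $t$, and $-2A$ for a loose item. Let $\Lambda$ be $1+|\sigma|$ plus the sum of the absolute values of all corrections. The actual height of an item is $\Lambda$ times its nominal height, plus its correction. We set $z=\Lambda Y_m+\sigma$. All these numbers are positive and have polynomial length.

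*A packing gives a solution.* A chain of nominal height at least $Y_m+1$ would have actual height greater than $z$. Hence restoring the nominal heights and pushing down gives a packing within height $Y_m$. By Lemma 2 we may assume that the order in every column is that of a standard packing.

This order distributes the tokens among the courses, and hence among the slots, respecting the classes. Call a brick together with its tokens, if any, a *cell*. Let $D_i(s)$ be the total value of the tokens of lane $i$ in courses $1,\dots,s$.

The cells of lane $i$ form a chain of height $\Lambda Y_m+D_i(m)$, so $D_i(m)\le\sigma$. Since $\sum_iD_i(m)=k\sigma$, equality holds for every $i$. Thus each of these chains has no gaps, and its cell in course $s$ has range

$$[\Lambda Y_{s-1}+D_i(s-1),\ \Lambda Y_s+D_i(s)].\tag{2}$$

If course $s$ contains rungs of stage $t$, then $D_i(s-1)=D_i(s)=S_{t,i}$ for all $i$. A rung in this course leading from $i'$ to $i$ therefore gives

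$$\Lambda Y_{s-1}+S_{t,i'}+\Lambda H_s-\delta_t\le\Lambda Y_s+S_{t,i},$$

that is, $S_{t,i'}-S_{t,i}\le\delta_t$. Rungs lead in both directions between adjacent lanes, so (1) holds.

*A solution gives a packing.* Take the multiplicities of the solution and a corresponding standard packing. Place a cell, link or clamp of nominal range $[a,b]$ in $[\Lambda a+d^-,\Lambda b+d^+]$, where

- for a lane cell, $d^-$ and $d^+$ are given by (2);
- for a rung of stage $t$ leading from $i'$, we take $d^-=S_{t,i'}$ and $d^+=S_{t,i'}-\delta_t$;
- for a loose item, we take $d^-=A$ and $d^+=-A$.

These ranges have the right lengths. To exclude overlaps, it suffices to check that the $d^+$ of an object is at most the $d^-$ of the next object in each full column.

If one of the two objects is loose, this holds because $d^+\le A$ and $d^-\ge-A$ for all objects. For two lane cells, or a lane cell followed by a rung, it holds with equality. For a rung followed by a lane cell, it follows from (1). The first and last courses have no rungs and $|\sigma|\le A$, so all items lie within $[0,z]$.

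To conform to Definition 1, we discard the instance if some load exceeds $z$, as it is then infeasible. Otherwise we add one column containing a single item of height $z$. The width is now $8k+6$, and there are at most $\nu+m(4k+4)$ items. □

### 3.3 From Satisfiability to Balanced Lanes

**Definition 3** LABELING: *We are given a simple graph with $N$ vertices and maximum degree at most 3. Each vertex has a nonempty list of allowed 0/1 labelings of its incident edges. Decide whether some labeling of all edges is allowed at every vertex.*

3-SAT with $M$ clauses reduces to LABELING with $N\le4M$. Take a vertex for each clause and for each occurrence of a variable. Join each occurrence to its clause and to the next occurrence of the same variable. Occurrence vertices require equal labels, and clause vertices require satisfying ones. Hence, under ETH,

$$\text{for some }\gamma>0,\ \text{LABELING cannot be solved in time }O^*(2^{\gamma N}).\tag{3}$$

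We want each slot to carry $\log k$ labels. The lanes hold different edges and must obey different constraints, yet they must share their menus if $\tau$ is to be small. We therefore let each lane write its labels also in the places of the other lanes' edges. All lanes then agree on a table of what was written, and only the meaningful entries of the table are tested.

**Lemma 4** *Let $k=2^\ell$ with $\ell\ge1$ an integer. A LABELING instance with $N\ge2^{30k^4}$ can be transformed, in time polynomial in $N$, into an equivalent LANES instance with $k+1$ lanes and*

$$N/k^3\le r\le2N/k^3,\qquad \nu,\tau\le12N/\ell.$$

**Proof** Put $Q=k^3$ and $b=2^{10kQ}$, so that $N\ge b^3$. Add isolated vertices until the number $N'\le2N$ of vertices is a multiple of $bQ$. Divide the vertices into $b$ *blocks*, each consisting of $D=N'/(bQ)$ *groups* of $Q$ vertices. There is one stage per group, ordered block by block, so $r=N'/Q$.

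Each vertex has three *ports*, and each incident edge uses a different one. Within a block the ports are numbered $0,\dots,3QD-1$. The group in position $g\in\{0,\dots,D-1\}$ has the ports $3Qg+a$, $0\le a<3Q$.

For every pair of blocks $\alpha\le\beta$, orient the edges between them from $\alpha$ to $\beta$, arbitrarily if $\alpha=\beta$. Arrange these edges in $k\times\ell$ arrays, called *words*, of which at most one per pair is incomplete. An edge in row $i$ of its word is *owned* by lane $i$. Each word has a *tail end* in block $\alpha$ and a *head end* in block $\beta$. The number $\omega$ of words satisfies

$$\omega\le\frac{3N'}{2k\ell}+b^2\le\frac{5N'}{2k\ell}.$$

We number the words, and the columns of each word, from 0. Menu values are first described as integer triples (high, middle, low).

*Data slots.* Each end of each word $w$ defines a class. This class has one slot in each of the lanes $1,\dots,k$, in the first stage of the block of that end. Its menu contains, for each $x\in\{0,1\}^\ell$, the triple

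$$\Big(0,\ \ \sum_{e\in w}x_{j(e)}2^{a(e)},\ \ \pm\sum_{j=0}^{\ell-1}x_j2^{\ell w+j}\Big).$$

Here $j(e)$ is the column of edge $e$ in $w$, and $a(e)$ is the number of its port at this end. The sign is $+$ at the tail and $-$ at the head. We say that a lane choosing $x$ *writes* $x_{j(e)}$ on port $a(e)$. Each lane $i\le k$ writes exactly one bit on each used port. By convention it writes 0 on unused ports.

*Test slots.* The *profile* of a group records, for each port, whether it is used and which lane owns its edge. It also records the allowed labelings of each vertex, in terms of its ports. There are at most $(2^8(k+1)^3)^Q\le2^{7kQ}$ profiles.

A *table* is a 0/1 matrix $u$ with $k$ rows and $3Q$ columns. Let $\langle u\rangle$ be the integer whose binary digits are its entries. A table is *valid* for a profile if every vertex receives an allowed labeling when each used port is labeled with its entry in the row of its owner.

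The stage of a group with position $g$ and profile $\pi$ has one slot in each lane $i\le k+1$, of class $(g,\pi,i)$. These classes are shared among the blocks. The menu contains, for each table $u$ valid for $\pi$, the triple

$$\Big(\langle u\rangle,\ \ -\sum_{a=0}^{3Q-1}u_{i,a}2^{3Qg+a},\ \ 0\Big),$$

where we put $u_{k+1,a}=0$. Thus all middle and low parts in lane $k+1$ are zero.

*Size.* The data slots contribute at most $2k\omega\le5N'/\ell$ to each of $\nu$ and $\tau$. There are $(k+1)N'/Q\le N'/\ell$ test slots. Their menus have total size at most

$$(k+1)D\cdot2^{7kQ}\cdot2^{3kQ}=(k+1)N'/Q.$$

Hence $\nu,\tau\le6N'/\ell\le12N/\ell$.

*Tolerances.* Let $A$ be the sum, over all slots, of the largest value of $|\text{middle}|+|\text{low}|$ in the menu of the slot. Put $\Theta=2A+1$, and replace each triple by the integer

$$\Theta^2\cdot\text{high}+\Theta\cdot\text{middle}+\text{low}.$$

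Set $\delta_r=0$. Set $\delta_t=A$ if $t<r$ is the last stage of a block, and $\delta_t=\Theta A$ for all other $t$. All numbers have length polynomial in $N$.

A difference $S_{t,i}-S_{t,i+1}$ has the form $\Theta^2d_2+\Theta d_1+d_0$, where $d_2,d_1,d_0$ are the differences in the three parts and $|d_1|+|d_0|\le A$. Since $\Theta>2A$, its absolute value is at most $\Theta A$ exactly when $d_2=0$. It is at most $A$ exactly when $d_2=d_1=0$, and it is zero exactly when all three vanish. Comparing with lane $k+1$, we find that (1) is equivalent to the following conditions:

1. in every stage, all lanes choose the same table;
2. in every block, the middle parts of each lane sum to zero;
3. over all stages, the low parts of each lane sum to zero.

By uniqueness of binary expansions, condition 2 says that row $i$ of each table lists the bits written by lane $i$ on the ports of that group. Condition 3 says that each lane chooses the same vector at the two ends of each word.

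*Equivalence.* Given a solution of LANES, label the edge in position $(i,j)$ of word $w$ with the bit $x_j$ chosen for $w$ by lane $i$. At both ports of this edge, its label is the table entry in the row of its owner. The tables are valid, so the labeling is allowed everywhere.

Conversely, given an allowed labeling, let lane $i$ choose at both ends of each word the labels of row $i$, with zeros in empty positions. For each group, let all lanes choose the table of written bits. This table is valid, and conditions 1–3 hold. □

### 3.4 The Lower Bounds

**Theorem 1** *Assume ETH. There is a constant $c>0$ such that, with heights encoded in binary:*

*(a) for every fixed $W\ge4$, y-check on strips of width $W$ cannot be solved in time $O^*(W^{cn})$;*

*(b) y-check cannot be solved in time $O^*(2^{cn\log\log n})$, even on instances with $W\le\log n$.*

**Proof** Let $k=2^\ell$ and $N\ge2^{30k^4}$. Lemmas 4 and 3 reduce LABELING to at most $2^{24N/\ell}$ instances of y-check, of width $8k+14$, with

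$$\frac N{k^3}\le n\le\frac{12N}\ell+\frac{64(k+1)(k+2)N}{k^3}\le\frac{204N}\ell.$$

Take $\gamma$ from (3). Let $\ell_0=\lceil\max\{204,96/\gamma\}\rceil$ and $c\le\gamma/4080$. Suppose that $\ell\ge\ell_0$ and that these instances can be solved in time $O^*(k^{5cn})$. Then LABELING is solved in time

$$O^*\big(2^{(24/\ell+1020c)N}\big)\le O^*(2^{\gamma N/2}).$$

If this can be done for all large $N$, it contradicts (3).

For (b), choose the largest $\ell$ with $30k^4\le\log N$. For large $N$ we have $\ell\ge\ell_0$ and $\sqrt N\le n\le N$. Consequently

$$8k+14\le15k^4\le\log n\le\log N<480k^4\le k^5.$$

So the width is at most $\log n$, and $2^{cn\log\log n}\le k^{5cn}$, as required.

For (a), let $W_0=8\cdot2^{\ell_0}+14$. If $W\ge W_0$, choose the largest $\ell$ with $8k+14\le W$, and pad the instances with empty columns. Then $W<16k+14\le k^5$, and the same contradiction follows.

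Finally, let $4\le W<W_0$. The textbook reduction from 3-SAT through SUBSET SUM to PARTITION produces $O(M)$ numbers from $M$ clauses (see Jansen et al. 2016). By Lemma 1, ETH therefore excludes time $O^*(2^{c_0n})$ for every $W\ge4$, for some absolute constant $c_0>0$. It suffices to require also $c\le c_0/\log W_0$. □

## 4 Algorithms for Problem y-check

As in Preprocessing 3 of Côté et al. (2013), we delete every column in which no item starts. This does not change which items share a column, and it gives $W\le n$. We assume $W\ge2$ and $n\ge4$, the other cases being trivial.

### 4.1 Narrow Strips

**Lemma 5** *Problem y-check can be solved in time $O^*(W^{O(n)})$.*

**Proof** A state consists of the set of items already placed and the *skyline*, that is, the highest occupied level in each column. A transition drops a new item onto the skyline. Dropping the items of a feasible packing in order of their $y$-coordinates places none of them higher than before. It is therefore enough to explore the states reachable from the empty one.

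To count these states, fix a sequence of drops and form a tree rooted at the floor. The parent of an item is an item on which it comes to rest, or the floor. Add a leaf for each column, whose parent is the top item of the column, or the floor. The skyline in a column is the total height of the ancestors of its leaf.

In a depth-first order of these $W$ leaves, the leaves descending from any item form an interval. So the state is determined by an order of the columns and, for each item, either a possibly empty interval or the mark "not placed". There are at most $W!\,(W^2+2)^n=W^{O(n)}$ states. □

If skylines exceeding $z$ are discarded, there are also at most $2^n(z+1)^W$ states. The large heights used in Theorem 1 are therefore unavoidable.

### 4.2 Strips of Any Width

For wide strips we fill the empty space with rectangles and assemble the resulting tiling one piece at a time. We choose the order so that the boundary of every partial assembly can be described with $O(n\log\log n)$ bits.

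We use the planar graph of the horizontal segments of a tiling (Brooks et al. 1940), the partition of a tree into small subtrees (Frederickson 1985), and the folklore description of a rectangle by its signed corners. We also need the following consequence of the separator theorem of Lipton and Tarjan (1979); see Bodlaender (1998).

**Fact 1** *Every planar graph with $K$ vertices has a sequence of vertex sets, called bags, of size $O(\sqrt K)$, such that each vertex occurs in a nonempty set of consecutive bags and the two ends of each edge share a bag.*

**Theorem 2** *Problem y-check can be solved deterministically in time $O^*(\min\{W,\log n\}^{O(n)})$.*

**Proof** By Lemma 5, it suffices to reach time $O^*((\log n)^{O(n)})$.

*Signed corners.* Let $e_{x,y}$ be the function equal to 1 at the point $(x,y)$ and to 0 elsewhere. For a rectangle $R=[x,x')\times[y,y')$, put

$$\partial R=e_{x,y}-e_{x',y}-e_{x,y'}+e_{x',y'}.$$

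Summing $\partial R$ over the points coordinatewise at most a given point yields the indicator function of $R$. Hence $\sum_i\partial R_i=\partial R$ holds exactly when the $R_i$ tile $R$.

*The algorithm.* Let $L=\lceil C\log^2n\rceil$ and $q=\lceil Cn/\log n\rceil$, for a sufficiently large absolute constant $C$. Consider numbers $d_1,\dots,d_L$ that are signed sums of the heights in $L$ pairwise disjoint, possibly empty, sets of items. A list $\eta_0=0,\eta_1,\dots,\eta_q$ is *short* if, for some such numbers, each term after the first is an earlier term plus one of

$$0,\ \pm h_1,\dots,\pm h_n,\ d_1,\dots,d_L.$$

A function is *simple* if it is a sum of at most $q$ terms $\pm e_{x,y}$, where each $x$ is in $\{0,\dots,W\}$ and all $y$ come from one short list. The simple functions can be enumerated from their descriptions, whose number is at most

$$(2L+1)^n\,\big(q(2n+L+1)\big)^q\,\big(2(W+1)(q+1)+1\big)^q=(\log n)^{O(n)}.$$

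Form a digraph on the pairs $(J,f)$, where $J$ is a set of items and $f$ is simple. There is an arc from $(J,f)$ to $(J',f')$ if $f'-f=\partial R$ for a rectangle $R$, and one of the following holds:

- $J'=J$;
- $J'=J\cup\{j\}$ with $j\notin J$, and $R$ has the columns and the height of item $j$.

We accept if there is a path from $(\emptyset,0)$ to $(\{1,\dots,n\},\partial([0,W)\times[0,z')))$ for some $0<z'\le z$. This takes time $O^*((\log n)^{O(n)})$. Such a path gives a tiling that contains each item exactly once, and hence a packing. It remains to show that every feasible instance has such a path.

*The tiling.* Push down a feasible packing, and let $z'\le z$ be its height. In each column, list in order the floor, the items, and the ceiling at level $z'$. Consider a maximal run of columns in which the same two entries are consecutive. If there is space between these entries, call that rectangle a *hole*.

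In a sweep from left to right, inserting an item creates two new consecutive pairs, and deleting an item creates one. So there are at most $3n+1$ holes. The items and the holes, together called *tiles*, tile $[0,W)\times[0,z')$.

*A planar graph.* A *segment* is a connected component of the union of the closed horizontal sides of the tiles. Define a multigraph $\Gamma$ with one vertex for the top side and one for the bottom side of each tile. The *level* of a vertex is the $y$-coordinate of its side. A *vertical edge* joins the two sides of each tile.

On each segment, *horizontal edges* join the sides of consecutive tiles above it, and likewise those of consecutive tiles below it. Unless the segment is the floor or the ceiling, two further horizontal edges join these two paths at their left ends and at their right ends.

The graph $\Gamma$ has at most $8n+2$ vertices and maximum degree at most 3. It is planar: draw the cycle or path of each segment closely around that segment, and draw each vertical edge through the middle of its tile. Each horizontal edge pairs two tile corners that lie at the same point and have opposite signs. Every tile corner is in exactly one such pair, except for the four corners of the strip.

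Every segment other than the floor contains the top side of an item. Indeed, it contains the top side of a tile. If this tile is a hole, the segment either is the ceiling or contains the bottom side of an item. The ceiling touches the highest item, and an item above the floor rests on another item.

By induction on the level, $\Gamma$ therefore stays connected when the vertical edges of the holes are deleted. Let $T$ be a spanning tree of what remains. Along each edge of $T$ the level changes by $0$ or by some $\pm h_j$, and each item corresponds to at most one edge.

*Clusters.* Let $s=\lceil n/\log^2n\rceil$. Root $T$ at a leaf, and repeatedly detach a lowest subtree having at least $s$ vertices. Every vertex has at most two children, so each detached subtree has fewer than $2s$ vertices. Together with the remainder, these subtrees form $K=O(\log^2n)$ connected *clusters*.

Contract the clusters in $\Gamma$ and apply Fact 1. We obtain bags $X_1,X_2,\dots$, each containing $O(\log n)$ clusters. Let $U_i$ be the set of vertices of $\Gamma$ in the clusters of $X_i$. Then $|U_i|=O(n/\log n)$.

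We claim that, for each $i$, one short list contains $z'$ and all levels of $U_i$. Choose as *terminals* one vertex per cluster, one on the floor and one on the ceiling. The smallest subtree of $T$ containing them splits, at the terminals and the branching vertices, into at most $2(K+2)\le L$ edge-disjoint paths.

Direct these paths away from the floor terminal. Their changes of level are signed sums over disjoint sets of items, and we take them as the numbers $d_a$. With these, $O(K)$ terms generate the levels of all terminals. Another $|U_i|$ terms, following edges inside the clusters, generate the levels of $U_i$. For large $C$ the total is at most $q$, which proves the claim.

*The order of the tiles.* Assign each tile to a bag containing the clusters of both its sides. Such a bag exists because of the vertical edge of the tile. Sort the tiles by bag index. Consider a prefix of this order whose last tile is assigned to $X_i$, and let $f$ be the sum of $\partial R$ over the prefix.

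After cancelling paired corners, $f$ consists of at most four corners of the strip and one term for each horizontal edge $uv$ that joins a tile of the prefix to a later tile. The cluster of $u$ occurs in a bag of index at most $i$, and that of $v$ in a bag of index at least $i$. The two clusters also share a bag, so one of them is in $X_i$.

Hence there are at most $2|U_i|$ such edges, and each of their terms lies at a level of $U_i$. By the claim, $f$ is simple when $C$ is large enough. The prefixes therefore form the required path. □

## 5 Conclusions

Under ETH, the slave problem of Côté et al. (2013) has complexity $2^{\Theta(n\log\log n)}$ in general and $W^{\Theta(n)}$ for fixed $W\ge4$. In the worst case, enumerating all orders of the items is thus unnecessary, while a single-exponential algorithm is impossible.

Our algorithms use exponential space, and we make no claim about their practical speed. Reaching the same bounds in polynomial space, and determining the constants in the exponents, are natural next questions.

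## References

Bodlaender, H.L. 1998. A partial k-arboretum of graphs with bounded treewidth. *Theoretical Computer Science* **209** 1–45.

Bonamy, M., Ł. Kowalik, M. Pilipczuk, A. Socała, M. Wrochna. 2019. Tight lower bounds for the complexity of multicoloring. *ACM Transactions on Computation Theory* **11**. arXiv:1607.03432.

Brooks, R.L., C.A.B. Smith, A.H. Stone, W.T. Tutte. 1940. The dissection of rectangles into squares. *Duke Mathematical Journal* **7** 312–340.

Buchsbaum, A.L., A. Efrat, S. Jain, S. Venkatasubramanian, K. Yi. 2006. Restricted strip covering and the sensor cover problem. arXiv:cs/0605102.

Côté, J.-F., M. Dell'Amico, M. Iori. 2013. Combinatorial Benders' cuts for the strip packing problem. Technical report CIRRELT-2013-27.

Frederickson, G.N. 1985. Data structures for on-line updating of minimum spanning trees, with applications. *SIAM Journal on Computing* **14** 781–798.

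Garey, M.R., D.S. Johnson. 1979. *Computers and Intractability*. Freeman.

Henning, S., K. Jansen, M. Rau, L. Schmarje. 2020. Complexity and inapproximability results for parallel task scheduling and strip packing. *Theory of Computing Systems* **64** 120–140.

Impagliazzo, R., R. Paturi, F. Zane. 2001. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* **63** 512–530.

Jansen, K., F. Land, K. Land. 2016. Bounding the running time of algorithms for scheduling and packing problems. *SIAM Journal on Discrete Mathematics* **30** 343–366.

Lipton, R.J., R.E. Tarjan. 1979. A separator theorem for planar graphs. *SIAM Journal on Applied Mathematics* **36** 177–189.

Socała, A. 2016. Tight lower bound for the channel assignment problem. *ACM Transactions on Algorithms* **12**. arXiv:1407.7162.

Talebi, S., E. Bampis, G. Lucarelli, I. Katib, G.N. Rouskas. 2014. Spectrum assignment in optical networks: A multiprocessor scheduling perspective. *Journal of Optical Communications and Networking* **6** 754–763.

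Traxler, P. 2008. The time complexity of constraint satisfaction. *Proceedings of IWPEC 2008*, Lecture Notes in Computer Science, vol. 5018. Springer, 190–201.

## 6 Appendix

### 6.1 Proof of Lemma 2

Consider two adjacent full columns. The items ending in the left one and the items starting in the right one have the same union of ranges. Call the components of this union *windows*. Each window is filled exactly from both sides.

*The links.* For $1\le g<2m$, let $Z_g$ be clamp $g$ if $g$ is even, and the leftmost brick of course $(g+1)/2$ if $g$ is odd. In both cases its height is $(2^g+2^{g+1})G$.

Associate the residues $\rho=0,2,3,1$ with the column pairs $(-3,-2)$, $(-2,-1)$, $(-1,0)$, $(0,1)$, respectively. At the boundary associated with $\rho$, the items that stop on one side are exactly the $Z_g$ with $g\equiv\rho\pmod4$. Those that stop on the other side are exactly the links $g,g+1$ for the same indices $g$.

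The length of a window, divided by $G$, has a unique binary expansion. So the window containing $Z_g$ contains both link $g$ and link $g+1$. This window is filled by links congruent to $g$ or $g+1$ modulo 4, and all links share column $-1$. Therefore neither link $g-1$ nor link $g+2$ lies between links $g$ and $g+1$.

It follows that, among any three links $g,g+1,g+2$, link $g+1$ is the middle one. The links are thus stacked monotonically, and after a reflection they are in increasing order. Each window considered above now consists of exactly two links, which fixes the clamps. Links $2s-1$ and $2s$ fill the band of course $s$.

*The bricks.* We show by induction on $p=0,\dots,8k$ that the items starting in column $p$ fill the bands of the courses $s\equiv p\pmod2$, with each brick in its own band.

The items ending in column $p-1$ fill exactly these bands. For $p\le1$ this follows from the order of the links, and for $p\ge2$ from the statement for $p-2$. No two of these bands touch, so they are the windows.

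Brick $(s,p)$ has height greater than $H_s-G$, which exceeds both $G$ and every $H_{s'}$ with $s'<s$. So the tallest brick fits only in the tallest band, where it leaves no room for another brick. Repeating this argument for decreasing $s$ puts every brick in its own band.

*The tokens.* In column $p^*$, the tokens fill the space left in each band. The height of this space is the total weight of the slots attached to that course. There are only $\nu$ tokens and $\nu$ slots, so uniqueness of expansions in base $\nu+1$ shows that their numbers agree class by class. □
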